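\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm I}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\CD}{{}_0^C\mathrm D_t}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cconv}{\overline{conv}}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ran}{ran}
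\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Nonlinear Kalman conditions for Lipschitz fractional control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give necessary and sufficient conditions for global exact controllability of finite-dimensional Caputo systems whose right-hand side is globally Lipschitz in the state, uniformly in the control. If all equations have the same order $\al\in(0,1]$, the system is controllable in every time if and only if an explicit increasing chain of subspaces reaches the whole space. The control set is arbitrary, polyhedral state constraints are allowed (with interior initial and final states), and the condition does not depend on $\al$. For equations of different orders we treat unconstrained states and right-hand sides that are odd up to a bounded error. There, controllability in one time is equivalent to controllability in all times. It fails exactly when the system is boundedly close, on a proper subspace, to a linear system that cannot leave that subspace from the origin.

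\vskip5pt
\noindent{\bf MSC (2020):} Primary: 93B05; Secondary: 26A33, 34A08, 34H05, 93C10
\end{abstract}

\section{Introduction}

Fractional derivatives are an economical way of putting memory into a differential equation, and they are widely used in viscoelasticity, anomalous transport and population dynamics. For any such model one would like to know whether an external action can drive it from a given state to a prescribed one. For linear autonomous systems of a single order the answer is the classical one, namely the Kalman rank condition \cite{Matignon}. For nonlinear systems, the usual approach is to start from a controllable linear system and apply a fixed point theorem (see e.g.\ \cite{BPT}). This yields sufficient conditions, but it does not separate the controllable systems from the uncontrollable ones.

Our starting point is the work of Joli\'c, Konjik and Mitrovi\'c \cite{JKM}. Building on \cite{DKMN}, they studied the model
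\begin{equation}\label{eq:disp}
\CD^{\al}y=-Af(y)y+Bu
\end{equation}
for species that disperse to avoid crowding. Their main theorem asserts that, for symmetric positive semidefinite $A$ and positive, sufficiently regular $f$, the Kalman condition on $(A,B)$ gives global controllability in every time. This is false without a further hypothesis, because the behavior of $f$ at infinity matters (Example \ref{ex:disp}). The question behind \cite{JKM} therefore remains: what takes the place of the Kalman condition for a nonlinear system with memory?

We address this question for the system
\begin{align}
\CD^{\al_i}y_i(t)&=F_i(y(t),u(t)),\qquad t\in[0,T],\quad i=1,\dots,d,\label{eq:sys}\\
y(0)&=y_0,\label{eq:init}
\end{align}
where $\al_i\in(0,1]$, the control takes values in an arbitrary nonempty set $U$, and $F:\R^d\times U\to\R^d$ satisfies
\begin{itemize}
\item[(a1)] $|F(y,u)-F(z,u)|\le L|y-z|$ for some constant $L$ and all $y,z\in\R^d$, $u\in U$.
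\end{itemize}
The basic case is $F(y,u)=F_0(y)+Bu$ with $F_0$ globally Lipschitz. Bilinear terms with unbounded controls are excluded. In a population model, $U$ can express that individuals may only be added or only removed, and different orders give each species its own memory. One may also wish to keep the state in a polyhedron $\Omega$, such as the orthant of nonnegative densities.

Our aim is to decide exactly when every $y_0$ can be steered to every final state $y_T$. Suppose first that all the orders are equal. Let $\rec\Omega$ be the recession cone of $\Omega$, and let $\lin X$ be the largest subspace of translations preserving the closed convex hull of a set $X$. Put
\begin{equation}\label{eq:chain}
V_0=\{0\},\qquad V_{k+1}=\lin\big(F(V_k\cap\rec\Omega,\,U)+V_k\big).
\end{equation}
Theorem \ref{thm:one} states that, under (a1), \emph{any two interior points of $\Omega$ can be joined within $\Omega$ in every time $T>0$ if and only if $V_d=\R^d$}. For an unconstrained linear system, \eqref{eq:chain} is Kalman's chain. When the condition fails, the theorem identifies, up to its boundary, the cone of displacements that can be made in arbitrarily short time.

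For different orders we take $\Omega=\R^d$ and assume in addition that the system is odd up to a bounded error:
\begin{itemize}
\item[(a2)] there is $M$ such that for every $u\in U$ some $u^*\in U$ satisfies $|F(y,u)+F(-y,u^*)|\le M$ for all $y$.
\end{itemize}
Theorem \ref{thm:two} states that, under (a1) and (a2), \emph{the system is either controllable in every time or in none, and the only possible obstruction is a linear one}. An obstruction is a proper subspace on which $F$ is boundedly close to a linear control system that cannot leave this subspace from the origin. Its existence is decided in at most $d+1$ steps, and it depends on the orders only through the integer linear relations among them.

The idea of the proofs is the following. If the state can be moved arbitrarily fast along a subspace, it can be made to oscillate there, and the system then feels averages of $F$ over distant points. These averages may produce new fast directions. Because of the memory, trajectories cannot be concatenated, so we carry out this construction on approximate solutions defined on the whole of $[0,T]$. The main point is that, under (a1), nothing is lost. When the construction stops, a barrier prevents controllability. For different orders the oscillations must have zero mean, and they must be accompanied by large correctors built from fractional derivatives.

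Several ingredients have a long history. Enlarging a system by fast directions and convexification is the saturation method of Jurdjevic and Kupka \cite{JK}, who used it for odd polynomial systems; see also \cite{AS}. Chattering is classical \cite{Warga}. Recursions of subspaces similar to \eqref{eq:chain} characterize small-time local controllability of \emph{linear} integer-order systems with constraints \cite{Bianchini,Veliov,Krastanov}, and waiting times caused by state constraints were studied in \cite{LTZ}. Continuous families of controls were combined with a topological argument for triangular systems in \cite{KPS,Pavlichkov}. For nonlinear integer-order systems there are perturbation theorems \cite{Lukes,HP}, criteria for special classes \cite{CHS,JZC}, and a recent general sufficient condition in terms of Lie brackets \cite{BP}. We know of no earlier necessary and sufficient condition covering all systems that satisfy (a1), even for $\al=1$. As in \cite{JKM}, we prescribe only the state at time $T$. Staying at rest afterwards is a different problem, for which see \cite{LZ}.

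Section \ref{sec:pre} collects what we need about fractional integrals, convex sets and linear systems. Section \ref{sec:rel} introduces the relaxed control problem and shows how to pass from its approximate solutions to exact controls. Section \ref{sec:main} contains the main theorems and examples. The Appendix shows that, without (a1), controllability in every time can depend on the common order.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the supremum norm of a function or the operator norm of a matrix. The orthogonal projection onto the $i$th coordinate axis $\R e_i$ is $E_i$. We fix an element $u_0\in U$. Assumption (a1) is in force everywhere except in the Appendix.

\begin{definition}
The Riemann--Liouville integral of order $\beta>0$ is
$$
\I^{\beta}w(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}w(s)\,ds .
$$
The Caputo derivative of order $\al\in(0,1]$ is $\CD^{\al}y=\frac{d}{dt}\I^{1-\al}(y-y(0))$, where $\I^0$ is the identity. We put $\cI=\sum_iE_i\I^{\al_i}$.
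\end{definition}

We have $\I^{\beta}\I^{\beta'}=\I^{\beta+\beta'}$, and $\cI$ maps uniformly bounded sets of measurable functions to equicontinuous sets. Since the kernels of $\I^{\al_i}$ are nonincreasing,
\begin{equation}\label{eq:small}
\|\cI w\|\le\|w\|\sum_i\frac{\delta^{\al_i}}{\Gamma(1+\al_i)}\qquad\text{if $w$ vanishes outside a set of measure $\delta$.}
\end{equation}

We call $\phi\in C^\infty[0,T]$ \emph{flat} if it vanishes at $t=0$ together with all its derivatives. For flat $\phi$ and any real $\beta$, set $\I^{\beta}\phi=\I^{\beta+m}\phi^{(m)}$, where $m\ge0$ is an integer with $\beta+m>0$. This does not depend on $m$, and $\I^{\beta'}\I^{\beta}\phi=\I^{\beta+\beta'}\phi$ for $\beta'>0$. If moreover $\phi=0$ on $[T-\tau,T]$, integration by parts gives
\begin{equation}\label{eq:tail}
\I^{\beta}\phi(T)=\frac1{\Gamma(\beta)}\int_0^{T-\tau}(T-s)^{\beta-1}\phi(s)\,ds ,
\end{equation}
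with $1/\Gamma(\beta)=0$ at the poles of $\Gamma$.

\begin{definition}
A control $u:[0,T]\to U$ is admissible if $t\mapsto F(z,u(t))$ is bounded and measurable for every $z$. A solution of \eqref{eq:sys}, \eqref{eq:init} is a continuous function with $y=y_0+\cI F(y,u)$. The system is controllable in $\Omega$ in time $T$ if for all $y_0,y_T\in\inter\Omega$ there is an admissible control whose solution stays in $\Omega$ and satisfies $y(T)=y_T$. For $\Omega=\R^d$ we simply say controllable in time $T$.
\end{definition}

Piecewise constant controls, with finitely many pieces, are admissible.

\begin{lemma}\label{lem:stab}
For continuous $h$ and admissible $u$, the equation $y=h+\cI F(y,u)$ has a unique continuous solution. For every $L'\ge0$ there is $S\ge1$, depending only on $L'$, $T$ and the orders, and nondecreasing in $T$, with the following property. If bounded measurable functions satisfy $\xi=h+\cI r$ and $|r|\le m+L'|\xi|$, with a constant $m\ge0$, then $\|\xi\|\le S(\|h\|+m)$.
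\end{lemma}

\begin{proof}
In the norm $\|w\|_\rho=\sup_te^{-\rho t}|w(t)|$, the operator $\I^\beta$ has norm at most $\rho^{-\beta}$. Hence $\cI$ has norm at most $q(\rho)=\sum_i\rho^{-\al_i}$, and the contraction principle applies for large $\rho$. If $q(\rho)\le1$ and $L'q(\rho)\le\frac12$, then $\|\xi\|_\rho\le\|h\|+m+\frac12\|\xi\|_\rho$. So $S=2e^{\rho T}$ will do.
\end{proof}

From now on $S$ denotes this constant for $L'=L$.

\subsection{Convex sets}

Let $X$ be a nonempty subset of a Euclidean space, and let $Z=\cconv X$. We put
$$
\rec X=\{k: Z+k\subset Z\},\qquad \lin X=\rec X\cap(-\rec X).
$$
By \cite[Th.\ 8.1, 8.2]{Rockafellar}, $\rec X$ is a closed convex cone, and it consists of all limits of sequences $\eps_nz_n$ with $z_n\in Z$ and $\eps_n\downarrow0$.

\begin{lemma}\label{lem:convex}
Let $V=\lin X$, and let $P$ be the orthogonal projection onto $V^\perp$.
\begin{itemize}
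\item[(i)] If $\dist(\cdot,X')$ is bounded on $X$, then $\rec X\subset\rec X'$.
\item[(ii)] If $\rec X=V$, then $\dist(\cdot,V)$ is bounded on $X$.
\item[(iii)] If $\kappa\notin\rec X$, there are $\ell\in V^\perp$ and $c\ge0$ such that $\la\ell,\kappa\ra<0$ and $\la\ell,z\ra\ge|Pz|-c$ for all $z\in X$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypothesis of (i) passes to the closed convex hulls, so (i) follows from the description of $\rec X$ by limits.

Let $K'=\rec X\cap V^\perp$. Since $Z+V=Z$, we have $PZ\subset Z$. Hence, if $z_n\in X$ and $|Pz_n|\to\infty$, the vectors $Pz_n/|Pz_n|$ accumulate at a unit vector of $K'$. In case (ii) we have $K'=\{0\}$, so no such sequence exists.

For (iii), note that the closed convex cone $K'$ contains no line and does not contain $P\kappa$. So there is $\ell_0\in V^\perp$, nonnegative on $K'$, with $\la\ell_0,\kappa\ra<0$, and there is $\ell_1\in V^\perp$ that is positive on $K'\setminus\{0\}$. For small $\eps>0$, a large multiple $\ell$ of $\ell_0+\eps\ell_1$ satisfies $\la\ell,\kappa\ra<0$ and $\la\ell,k\ra\ge2|k|$ on $K'$. If $\la\ell,z_n\ra-|Pz_n|\to-\infty$ for some $z_n\in X$, then $|Pz_n|\to\infty$, and we get a unit vector $k\in K'$ with $\la\ell,k\ra\le1$. This is a contradiction.
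\end{proof}

A polyhedron is a set $\Omega=\{y:Hy\ge h\}$ defined by finitely many linear inequalities, and $\rec\Omega=\{y:Hy\ge0\}$. The case $\Omega=\R^d$ is included. Hoffman's theorem \cite{Hoffman} says that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation of these inequalities. Let $V$ be any subspace and $P$ the projection onto $V^\perp$. Applying the theorem to the system $Hy\ge0$, $Py=0$, we obtain
\begin{equation}\label{eq:hoffman}
\dist(y,V\cap\rec\Omega)\le c_H(1+|Py|),\qquad y\in\Omega .
\end{equation}

\subsection{Linear systems with several orders}

For a matrix $A\in\R^{d\times d}$ and $\gamma\in\R$, define the Peano--Baker coefficient
$$
\Phi_\gamma=\sum_{m\ge0}\ \sum_{\al_{i_0}+\dots+\al_{i_m}=\gamma}E_{i_m}AE_{i_{m-1}}\cdots AE_{i_0}.
$$
The sum is finite. It vanishes for $\gamma\le0$, and for all but finitely many $\gamma$ in any bounded interval. Separating the leftmost factor gives
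\begin{equation}\label{eq:rec}
\Phi_\gamma=\sum_{i:\,\al_i=\gamma}E_i+\sum_iE_iA\Phi_{\gamma-\al_i}.
\end{equation}
For a subspace $N$ let $\cR(A,N)=\sum_\gamma\Phi_\gamma N$. With equal orders, this is the Kalman space $N+AN+A^2N+\cdots$.

\begin{lemma}\label{lem:linear}
For bounded measurable $\eta:[0,T]\to N$, the solution of $\zeta=\cI(A\zeta+\eta)$ takes its values in $\cR(A,N)$. As $\eta$ ranges over the continuous inputs, $\zeta(T)$ ranges over all of $\cR(A,N)$. The exponents $\gamma\le\al_1+\dots+\al_d$ suffice to span $\cR(A,N)$.
\end{lemma}

\begin{proof}
For large $\rho$ we have $\sum_m\|A\|^mq(\rho)^{m+1}<\infty$. Hence the Neumann series may be rearranged as $\zeta=\sum_\gamma\Phi_\gamma\I^\gamma\eta$, which proves the first claim.

Let $\ell$ be orthogonal to $\zeta(T)$ for every continuous input. By \eqref{eq:small} and Lemma \ref{lem:stab}, the same holds for the input $\mathbf 1_{[T-t,T]}\eta_*$ with $\eta_*\in N$. Thus
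$$
\sum_\gamma\la\ell,\Phi_\gamma\eta_*\ra\frac{t^\gamma}{\Gamma(1+\gamma)}=0,\qquad 0<t\le T,
$$
and the series converges absolutely. A first nonzero term would dominate as $t\to0$. So all the terms vanish, and $\ell\perp\cR(A,N)$.

Finally, $\sum_\gamma\Phi_\gamma s^{-\gamma}=(\mathrm{diag}(s^{\al_i})-A)^{-1}$ for large $s$. By Cramer's rule, $\sum_\gamma\la\ell,\Phi_\gamma\eta_*\ra s^{-\gamma}$ is a finite combination of nonnegative powers of $s$, divided by $s^{\al_1+\dots+\al_d}(1+o(1))$. If its coefficients with $\gamma\le\al_1+\dots+\al_d$ vanish, the numerator tends to zero as $s\to\infty$. It is then identically zero, and all the coefficients vanish.
\end{proof}

\section{Relaxed control problem}\label{sec:rel}

To hit the target exactly, we shall steer the system approximately to all points of a ball at once. Fix $T$ and $y_0$, let $\Theta$ be the closed ball with center $y_T$ and radius $r>0$, and put $Q=\Theta\times[0,T]$. For functions of $(\theta,t)\in Q$, integrals and derivatives act on $t$, and $\|\cdot\|$ is the supremum over $Q$. Such a function is called flat if it is flat in $t$ and all its $t$-derivatives are continuous on $Q$.

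\subsection{Oscillating sequences}

\begin{definition}
A sequence of functions $\phi^n$ on $Q$ is oscillating if the $\phi^n$ are uniformly bounded, measurable in $t$, and $\int_0^t\phi^n(\theta,s)\,ds\to0$ uniformly on $Q$.
\end{definition}

\begin{lemma}\label{lem:osc}
Let $\phi^n$ be oscillating. Then so is $\psi\phi^n$ for every continuous $\psi$ on $Q$. Moreover, $\int_0^tk(t-s)\phi^n(\theta,s)\,ds\to0$ uniformly on $Q$ for every $k\in L^1(0,T)$. In particular, $\|\I^\beta\phi^n\|\to0$ for $\beta>0$.
\end{lemma}

\begin{proof}
Both claims are immediate if $k$ is a step function and $\psi$ is bounded and piecewise constant in $t$ on a fixed partition. Approximate $k$ in $L^1$ and $\psi$ uniformly.
\end{proof}

We recall the chattering construction. Let $\lambda_0,\dots,\lambda_J$ be nonnegative continuous functions on $Q$ with sum $1$, and let $t_i=iT/n$. Divide each cell $[t_i,t_{i+1})$ into consecutive intervals $[p_{ij},p_{i,j+1})$ of lengths $\lambda_j(\theta,t_i)T/n$. Fix a smooth $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$, and set
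\begin{equation}\label{eq:chatter}
c_j^n=\sum_i\mathbf 1_{[p_{ij},p_{i,j+1})},\qquad
\chi_j^n=\sum_i\psi\big(n^2(t-p_{ij})\big)\,\psi\big(n^2(p_{i,j+1}-t)\big).
\end{equation}
By uniform continuity, the integral of $c_j^n-\lambda_j$ over a full cell is $o(1/n)$, uniformly in the cell and in $\theta$. Hence $c_j^n-\lambda_j$ is oscillating. The points $p_{ij}$ depend continuously on $\theta$, so $\chi_j^n$ is flat. Also $0\le\chi_j^n\le c_j^n$, and for each $\theta$ these two functions differ on a set of measure at most $2/n$. Thus $\chi_j^n-\lambda_j$ is oscillating too.

Let $W$ be a closed convex cone. A \emph{$W$-mixture at $y$} is a finite convex combination
$$
\sum_j\lambda_jF(y+a_j,u_j),\qquad a_j\in W,\quad u_j\in U .
$$
It is \emph{centered} if $\sum_j\lambda_ja_j=0$. The next lemma realizes mixtures by smooth oscillations of the state.

\begin{lemma}\label{lem:mix}
Let $x,w\in C(Q;\R^d)$, let $P$ be an orthogonal projection, and let $\delta>0$. Suppose that, at each point of $Q$, $Pw$ is a limit of images under $P$ of $W$-mixtures at $x$. Then there are $\tau>0$ and sequences $a^n,g^n\in C(Q;\R^d)$ such that:
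\begin{itemize}
\item[(i)] $a^n$ is flat, takes values in $W$, and vanishes for $t\ge T-\tau$;
\item[(ii)] $g^n\in\conv F(x+a^n,U)$ at each point of $Q$;
\item[(iii)] $\limsup_n\|\cI P(g^n-w)\|\le\delta$.
\end{itemize}
If the mixtures in the hypothesis can be taken centered, then $a^n$ can be taken oscillating.
\end{lemma}

\begin{proof}
At each point of $Q$ choose a mixture whose image under $P$ is at distance less than $\delta'$ from $Pw$. By continuity, the same weights, shifts and control values work in a neighborhood of the point. A finite subcover and a partition of unity give pairs $(a_j,u_j)\in W\times U$, $1\le j\le J$, and continuous weights $\lambda_j\ge0$ on $Q$, with sum $1$, for which the same bound holds everywhere. Put $f_j=F(x+a_j,u_j)$. If $\delta'$ was chosen small enough, then
\begin{equation}\label{eq:weights}
\Big\|\cI P\Big(w-\sum_j\lambda_jf_j\Big)\Big\|<\delta .
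\end{equation}
In the centered case, $\sum_j\lambda_ja_j\equiv0$.

Next we switch the shifts off near $T$. Multiply the weights by a continuous function $\sigma(t)\in[0,1]$ equal to $1$ for $t\le T-3\tau$ and to $0$ for $t\ge T-2\tau$. Add the pair $(a_0,u_0)$, where $a_0=0$, with weight $\lambda_0=1-\sigma$. This preserves centering. By \eqref{eq:small}, it also preserves \eqref{eq:weights} if $\tau$ is small.

For these weights and $n\ge T/\tau$, define
$$
a^n=\sum_{j\ge1}\chi_j^na_j,\qquad
g^n=\sum_{j\ge1}\chi_j^nF(x+a^n,u_j)+\Big(1-\sum_{j\ge1}\chi_j^n\Big)F(x+a^n,u_0).
$$
Then (i) and (ii) hold. The functions $g^n$ are uniformly bounded, and for each $\theta$ they equal $\sum_{j\ge0}c_j^nf_j$ outside a set of measure at most $2J/n$. Hence $g^n-\sum_{j\ge0}\lambda_jf_j$ is oscillating, and (iii) follows from Lemma \ref{lem:osc}. In the centered case $a^n=\sum_{j\ge1}(\chi_j^n-\lambda_j)a_j$, which is oscillating.
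\end{proof}

\subsection{From approximate solutions to exact controls}

\begin{definition}
Let $G$ assign a subset $G(y)\subset\R^d$ to each $y\in\R^d$. A $G$-family is a pair $x,w\in C(Q;\R^d)$ with $w\in G(x)$ at each point of $Q$. Its error is
$$
\err(x,w)=\|x-y_0-\cI w\|+\max_{\theta\in\Theta}|x(\theta,T)-\theta| .
$$
\end{definition}

Let $G_0(y)=\cconv F(y,U)$.

\begin{proposition}\label{prop:exact}
Let $(x,w)$ be a $G_0$-family with error less than $\eps$. Then there are piecewise constant controls $u_\theta$, $\theta\in\Theta$, with values in one finite set and continuous in measure with respect to $\theta$, whose solutions satisfy
$$
\|y_\theta-x(\theta,\cdot)\|\le S\eps,\qquad |y_\theta(T)-\theta|\le S\eps .
$$
If $S\eps\le r$, then $y_\theta(T)=y_T$ for some $\theta\in\Theta$.
\end{proposition}

\begin{proof}
Let $\eps'=\max_\theta|x(\theta,T)-\theta|$. Choose weights as in \eqref{eq:weights}, with $W=\{0\}$, with $P$ the identity and with $\delta=\eps-\err(x,w)$. Set $u_\theta(t)=u_j$ where $c_j^n(\theta,t)=1$. Then $F(x,u_\theta)=\sum_jc_j^nf_j$. By Lemma \ref{lem:osc}, we can fix $n$ so large that
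$$
\|x-y_0-\cI F(x,u_\theta)\|\le\eps-\eps' .
$$
Lemma \ref{lem:stab} gives $\|y_\theta-x(\theta,\cdot)\|\le S(\eps-\eps')$. Both estimates follow, since $S\ge1$.

The switching times depend continuously on $\theta$, so the measure of $\{t:u_\theta\ne u_{\theta'}\}$ tends to zero as $\theta'\to\theta$. By \eqref{eq:small} and Lemma \ref{lem:stab}, $y_\theta$ depends continuously on $\theta$. If $S\eps\le r$, the map $\theta\mapsto y_T+\theta-y_\theta(T)$ sends $\Theta$ into itself. Brouwer's theorem gives a fixed point, at which $y_\theta(T)=y_T$.
\end{proof}

\section{The main results}\label{sec:main}

\subsection{Equal orders}

In this subsection $\al_1=\dots=\al_d=\al$, so that $\cI=\I^\al$, and $\Omega$ is a polyhedron with nonempty interior. With $V_k$ as in \eqref{eq:chain}, write
$$
W_k=V_k\cap\rec\Omega,\qquad X_k=F(W_k,U)+V_k,\qquad K=\rec X_d .
$$
We have $V_k\subset\lin X_k=V_{k+1}$, and the chain is constant once two consecutive terms agree. Hence $\lin X_d=V_d$. In particular, $K=\R^d$ if and only if $V_d=\R^d$.

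The relaxed velocity sets are
$$
G_k(y)=\cconv\big(F(y+W_k,U)+V_k\big),
$$
which agrees with the earlier notation for $k=0$. By (a1) and Lemma \ref{lem:convex}(i), $\rec G_k(y)=\rec X_k$ for every $y$. Therefore
\begin{equation}\label{eq:inv}
\conv F(y,U)+V_{k+1}\subset G_k(y),\qquad F(y,U)+K\subset G_d(y).
\end{equation}

\begin{lemma}\label{lem:step1}
If $(x,w)$ is a $G_{k+1}$-family with error less than $\eps$, then there is a $G_k$-family $(\tilde x,\tilde w)$ with error less than $\eps$ such that $\tilde x-x$ takes values in $\rec\Omega$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto $V_{k+1}^\perp$. Apply Lemma \ref{lem:mix} with $W=W_{k+1}$ and $\delta<\eps-\err(x,w)$, and put
$$
\tilde x=x+a^n,\qquad \tilde w=w+P(g^n-w)+\I^{-\al}a^n .
$$
Both functions are continuous on $Q$, and $\tilde w-g^n\in V_{k+1}$. So $\tilde w\in G_k(\tilde x)$ by \eqref{eq:inv}. Moreover, $\tilde x=x$ at $t=T$, and
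$$
\tilde x-y_0-\I^\al\tilde w=(x-y_0-\I^\al w)-\I^\al P(g^n-w).
$$
Thus the error is less than $\eps$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:one}
Assume {\rm(a1)}, let all the orders equal $\al\in(0,1]$, and let $\Omega$ be a polyhedron with nonempty interior. Then \eqref{eq:sys} is controllable in $\Omega$ in every time $T>0$ if and only if $V_d=\R^d$. More precisely, let $y_0,y_T\in\inter\Omega$.
\begin{itemize}
\item[(i)] If $V_d=\R^d$, then for every $T>0$ a piecewise constant control steers $y_0$ to $y_T$ in time $T$, with the solution staying in $\inter\Omega$.
\item[(ii)] If $y_T-y_0\in\inter K$, the same holds for all sufficiently small $T$.
\item[(iii)] If $y_T-y_0\notin K$, there are $T_0>0$ and a neighborhood of $y_T$ that no solution starting at $y_0$ and staying in $\Omega$ reaches at a time $T\le T_0$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (i) and (ii) together. Choose $r$ so that $\Theta\subset y_0+K$ and the closed balls of radius $3r$ about $y_0$ and $y_T$ lie in $\Omega$. Put
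$$
x(\theta,t)=y_0+(t/T)^\al(\theta-y_0),\qquad w^0(\theta)=\Gamma(1+\al)T^{-\al}(\theta-y_0)\in K .
$$
Then $x=y_0+\I^\al w^0$ and $x(\theta,T)=\theta$. By convexity, the ball of radius $2r$ about each value of $x$ lies in $\Omega$.

In case (i), $G_d\equiv\R^d$, so $(x,w^0)$ is a $G_d$-family with error zero. In case (ii), $(x,w^0+F(x,u_0))$ is a $G_d$-family by \eqref{eq:inv}. Its error is $O(T^\al)$, because the range of $x$ does not depend on $T$. Since $S$ is nondecreasing in $T$, this error is less than $r/S$ for small $T$.

In both cases, $d$ applications of Lemma \ref{lem:step1} give a $G_0$-family $(\tilde x,\tilde w)$ with error less than $r/S$ and with $\tilde x-x\in\rec\Omega$. The balls of radius $2r$ about the values of $\tilde x$ therefore still lie in $\Omega$. Proposition \ref{prop:exact} yields a solution that ends at $y_T$ and stays within distance $r$ of $\tilde x(\theta,\cdot)$ for some $\theta$. This solution stays in $\inter\Omega$.

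We turn to (iii). Let $P$ be the projection onto $V_d^\perp$. Lemma \ref{lem:convex}(iii), applied to $X_d$, gives $\ell$ with $\la\ell,y_T-y_0\ra<0$ and
$$
\la\ell,F(a,u)\ra\ge|PF(a,u)|-c,\qquad a\in W_d,\ u\in U .
$$
By \eqref{eq:hoffman} and (a1), there is $c_1$ such that
\begin{equation}\label{eq:barrier}
\la\ell,F(y,u)\ra\ge|PF(y,u)|-c_1(1+|Py|),\qquad y\in\Omega,\ u\in U .
\end{equation}
Consider a solution in $\Omega$, and let $p(t)=|PF(y(t),u(t))|$. Since $P$ commutes with $\I^\al$, we have $|Py|\le|y_0|+\I^\al p$. Applying $\I^\al$ to \eqref{eq:barrier}, we get
$$
\la\ell,y(T)-y_0\ra\ge\I^\al p(T)-c_1\I^{2\al}p(T)-\frac{c_1(1+|y_0|)T^\al}{\Gamma(1+\al)} .
$$
Comparison of the kernels shows that $\I^{2\al}p(T)\le\frac{\Gamma(\al)}{\Gamma(2\al)}T^\al\,\I^\al p(T)$. Hence, whenever $c_1\Gamma(\al)T^\al\le\Gamma(2\al)$,
\begin{equation}\label{eq:half}
\la\ell,y(T)-y_0\ra\ge-\frac{c_1(1+|y_0|)T^\al}{\Gamma(1+\al)} .
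\end{equation}
For small $T$ the right-hand side exceeds $\frac12\la\ell,y_T-y_0\ra$, which proves (iii).

Finally, if $V_d\ne\R^d$, then the cone $K$ is not $\R^d$ and misses arbitrarily short vectors. So (iii) applies to some pair of interior points.
\end{proof}

\begin{remark}
The time restriction in \eqref{eq:half} does not involve $y_0$. For $\Omega=\R^d$ we therefore have a dichotomy. Either the system is controllable in every time, or there is $T_0$ such that every reachable set at a time $T\le T_0$ lies in a half-space. The alternative that occurs is the same for all $\al\in(0,1]$.

If $F=Ay+Bu+R(y)$, where $U=\R^m$, $\Omega=\R^d$, and $R$ is Lipschitz with $R(y)=o(|y|)$ at infinity, then $V_1=\ran B$ and $\eps F(\pm v/\eps,0)\to\pm Av$. Thus $V_{k+1}\supset V_k+AV_k$, and we recover the sufficiency of the Kalman condition for such perturbations.
\end{remark}

\subsection{Different orders}

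Now the orders $\al_i\in(0,1]$ are arbitrary, $\Omega=\R^d$, and we assume (a1) and (a2). The previous argument no longer applies, because $\cI$ does not preserve subspaces.

\begin{definition}
Let $V$ and $N$ be subspaces and $A$ a matrix. The triple $(V,A,N)$ is a linear model of $F$ if
$$
\sup_{v\in V,\ u\in U}\dist\big(F(v,u)-Av,\,N\big)<\infty .
$$
It is an obstruction if, in addition, $\cR(A,N)\subset V\ne\R^d$.
\end{definition}

Every subspace $V$ carries a natural linear model, obtained by convexifying the graph of $F$ over $V$. Put
$$
Z_V(y)=\cconv\{(v,F(y+v,u)):v\in V,\ u\in U\},\qquad G_V(y)=\{w:(0,w)\in Z_V(y)\}.
$$
Note that $G_{\{0\}}=G_0$, and that $\conv F(y,U)\subset G_V(y)$.

\begin{lemma}\label{lem:model}
For every subspace $V$ there is a linear model $(V,A_V,N_V)$ such that, for all $y$:
\begin{itemize}
\item[(i)] $\rec Z_V(y)=\{(v,A_Vv+\eta):v\in V,\ \eta\in N_V\}$;
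\item[(ii)] $G_V(y)+A_Vv+\eta\subset G_V(y+v)$ for $v\in V$ and $\eta\in N_V$;
\item[(iii)] every element of $G_V(y)$ is a limit of centered $V$-mixtures at $y$.
\end{itemize}
\end{lemma}

\begin{proof}
By (a1) and Lemma \ref{lem:convex}(i), the cone $\Lambda=\rec Z_V(y)$ does not depend on $y$. By (a2), the point $-(v,F(v,u))$ is within distance $M$ of $(-v,F(-v,u^*))$. Hence $-\Lambda\subset\Lambda$, and $\Lambda$ is a subspace of $V\times\R^d$.

By Lemma \ref{lem:convex}(ii), all points $(v,F(v,u))$ with $v\in V$ lie within some distance $M'$ of $\Lambda$. In particular, $\Lambda$ projects onto the whole of $V$. Let $N_V=\{\eta:(0,\eta)\in\Lambda\}$, and choose any matrix $A_V$ with $(v,A_Vv)\in\Lambda$ for $v\in V$. Then (i) holds, and $\dist(F(v,u)-A_Vv,N_V)\le M'(1+\|A_V\|)$.

If $(0,w)\in Z_V(y)$, then $(v,w+A_Vv+\eta)\in Z_V(y)$ by (i). Since $Z_V(y)=Z_V(y+v)+(v,0)$, this proves (ii).

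For (iii), approximate $(0,w)$ within $\eps$ by a convex combination $\sum_j\lambda_j(v_j,F(y+v_j,u_j))$. Replace each $v_j$ by $v_j-\sum_i\lambda_iv_i$. The resulting mixture is centered and lies within $(1+L)\eps$ of $w$.
\end{proof}

Property (ii) says that the relaxed system is exactly linear along $V$. This allows us to use correctors in $V$ that are arbitrarily large.

\begin{lemma}\label{lem:step2}
Let $V$ be a subspace with $\cR(A_V,N_V)\not\subset V$, and let $\Phi_\beta$ be the coefficients of $A=A_V$. Let $\gamma$ be the least exponent with $\Phi_\gamma N_V\not\subset V$. Choose $\eta_*\in N_V$ with $b=\Phi_\gamma\eta_*\notin V$, and put $V'=V+\R b$. If there is a $G_{V'}$-family with error less than $\eps$, then there is a $G_V$-family with error less than $\eps$.
\end{lemma}

\begin{proof}
Let $(x,w)$ be the given family. By Lemma \ref{lem:model}(iii), we may apply the centered case of Lemma \ref{lem:mix}, with $W=V'$, with $P$ the identity and with $\delta<\eps-\err(x,w)$. Write $a^n=v^n+\phi^nb$, where $v^n\in V$ and $\phi^n$ is scalar. Both sequences are oscillating, and their terms are flat and vanish for $t\ge T-\tau$. Define the corrector
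$$
\nu^n=\sum_{\beta<\gamma}\Phi_\beta\eta_*\,\I^{\beta-\gamma}\phi^n .
$$
This is a finite sum, and it takes values in $V$ by the minimality of $\gamma$. We have
$$
\cI\big(A\nu^n+\eta_*\I^{-\gamma}\phi^n\big)
=\sum_iE_i\eta_*\,\I^{\al_i-\gamma}\phi^n+\sum_i\sum_{\beta<\gamma}E_iA\Phi_\beta\eta_*\,\I^{\beta+\al_i-\gamma}\phi^n .
$$
By \eqref{eq:rec}, for each $\beta\le\gamma$ the total coefficient of $\I^{\beta-\gamma}\phi^n$ on the right is $\Phi_\beta\eta_*$. Therefore
\begin{equation}\label{eq:corr}
\cI\big(A\nu^n+\eta_*\I^{-\gamma}\phi^n\big)=\nu^n+\phi^nb+\varrho^n ,
\end{equation}
where $\varrho^n$ is a fixed finite combination of integrals of $\phi^n$ of positive order. By Lemma \ref{lem:osc}, $\|\varrho^n\|\to0$.

Now put
$$
\tilde x=x+a^n+(\nu^n-v^n),\qquad
\tilde w=g^n+A(\nu^n-v^n)+\eta_*\I^{-\gamma}\phi^n .
$$
These functions are continuous on $Q$. Since $g^n\in G_V(x+a^n)$, Lemma \ref{lem:model}(ii) gives $\tilde w\in G_V(\tilde x)$. As $\tilde x=x+\phi^nb+\nu^n$, it follows from \eqref{eq:corr} that
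$$
\tilde x-y_0-\cI\tilde w=(x-y_0-\cI w)-\cI(g^n-w)+\cI Av^n-\varrho^n .
$$
The last two terms tend to zero uniformly. At $t=T$ we have $\tilde x-x=\nu^n(\theta,T)$. This tends to zero uniformly in $\theta$ by \eqref{eq:tail} and Lemma \ref{lem:osc}, applied to the bounded kernels $s^{\beta-\gamma-1}\mathbf 1_{[\tau,T]}(s)$. Hence $\limsup_n\err(\tilde x,\tilde w)\le\err(x,w)+\delta<\eps$.
\end{proof}

\begin{theorem}\label{thm:two}
Assume {\rm(a1)} and {\rm(a2)}, let $\al_1,\dots,\al_d\in(0,1]$, and let $\Omega=\R^d$. The following are equivalent:
\begin{itemize}
\item[(i)] $F$ has no obstruction;
\item[(ii)] system \eqref{eq:sys} is controllable in every time $T>0$, with piecewise constant controls;
\item[(iii)] for some $T>0$ and some $y_0$, the set of states reachable from $y_0$ at time $T$ is dense.
\end{itemize}
If $(V,A,N)$ is an obstruction, then for every $T$ and $y_0$ the reachable set lies within bounded distance of $V$.
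\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Start from $V^0=\{0\}$. As long as $V^k\ne\R^d$, its model from Lemma \ref{lem:model} is not an obstruction, so Lemma \ref{lem:step2} provides a subspace $V^{k+1}$ of one more dimension. We arrive at $V^d=\R^d$. Let $(\R^d,A,N)$ be its model. Then $(\cR(A,N),A,N)$ is a linear model as well, so (i) forces $\cR(A,N)=\R^d$.

By Lemma \ref{lem:linear}, there are continuous inputs $\eta_i:[0,T]\to N$ whose responses satisfy $\zeta_i(T)=e_i$. Let $x^0$ solve $x^0=y_0+\cI(Ax^0+F(0,u_0))$. With $\mu(\theta)=\theta-x^0(T)$, put
$$
x=x^0+\sum_i\mu_i\zeta_i,\qquad w=F(0,u_0)+Ax+\sum_i\mu_i\eta_i .
$$
By Lemma \ref{lem:model}(ii), this is a $G_{\R^d}$-family, and its error is zero. Applying Lemma \ref{lem:step2} $d$ times, we obtain $G_0$-families with arbitrarily small error. Proposition \ref{prop:exact} now gives (ii).

The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) follows from the last assertion of the theorem. To prove that assertion, let $(V,A,N)$ be an obstruction and let $y$ be a solution. Write
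$$
F(y,u)=Ay+\eta+\omega,\qquad \eta(t)\in N,\quad \omega(t)\in N^\perp .
$$
By (a1) and the definition of a linear model, $|\omega|\le m+(L+\|A\|)\dist(y,V)$, with $m$ independent of the control. The solution of $\zeta=\cI(A\zeta+\eta)$ takes values in $V$, by Lemma \ref{lem:linear}. So $\xi=y-\zeta$ satisfies $\dist(y,V)\le|\xi|$ and
$$
\xi=y_0+\cI(A\xi+\omega),\qquad |A\xi+\omega|\le m+(L+2\|A\|)|\xi| .
$$
Lemma \ref{lem:stab} bounds $\|\xi\|$ independently of the control.
\end{proof}

\begin{remark}\label{rem:test}
The proof gives a test with at most $d+1$ steps. Construct $V^0,V^1,\dots$ as above. If the construction stops at a proper subspace, an obstruction has been found. Otherwise the system is controllable exactly when the last model satisfies $\cR(A,N)=\R^d$.

The space $\cR(A,N)$ depends on the orders only through the way in which the words $(i_0,\dots,i_m)$ are grouped by their sums. Hence, under (a1) and (a2), two vectors of orders that satisfy the same homogeneous linear relations with integer coefficients give the same answer.
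\end{remark}

Both criteria also cover bounded perturbations that are merely continuous.

\begin{corollary}
Let $\Omega=\R^d$, and let $F$ satisfy {\rm(a1)}. Suppose either that the orders are equal and $V_d=\R^d$, or that {\rm(a2)} holds and there is no obstruction. Let $R(t,y,u)$ be bounded, and continuous in $(t,y)$. Then for all $T$, $y_0$ and $y_T$ there are a piecewise constant control and a solution of $y=y_0+\cI(F(y,u)+R(\cdot,y,u))$ with $y(T)=y_T$.
\end{corollary}

\begin{proof}
Take $r=1+S\sup|R|$. The proofs above give a $G_0$-family with error less than $1/S$. Let $u_\theta$ and $y_\theta$ be as in Proposition \ref{prop:exact}. For $\theta\in\Theta$ and continuous $z$, let $y$ solve $y=y_0+\cI(F(y,u_\theta)+R(\cdot,z,u_\theta))$. Then $\|y-y_\theta\|\le S\sup|R|$, so $|y(T)-\theta|\le r$. The map $(\theta,z)\mapsto(y_T+\theta-y(T),y)$ thus sends $\Theta\times C([0,T];\R^d)$ into itself. It is continuous by \eqref{eq:small} and Lemma \ref{lem:stab}, and its range is relatively compact by the Arzel\`a--Ascoli theorem. Schauder's theorem provides a fixed point.
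\end{proof}

\subsection{Examples}

\begin{example}\label{ex:disp}
Let the orders be equal, $\Omega=\R^d$, and $F=F_0(y)+Bu$, with $u\in\R^m$ and $F_0$ odd and globally Lipschitz. The system is controllable, in one or in every time, if and only if
\begin{equation}\label{eq:odd}
\sup_{v\in V}\dist(F_0(v),V)=\infty\qquad\text{for every subspace $V$ with }\ran B\subset V\ne\R^d .
\end{equation}
Indeed, if the supremum is finite, then $(V,0,V)$ is an obstruction. Conversely, $X_d=-X_d$, so the supremum is finite for $V=V_d$ by Lemma \ref{lem:convex}(ii). Hence \eqref{eq:odd} forces $V_d=\R^d$.

This applies to \eqref{eq:disp} for any matrix $A$, provided $f$ is even and $f(y)y$ is globally Lipschitz. For $f\equiv1$ it is the Kalman condition. For $f(y)=(1+|y|^2)^{-1}$ it fails unless $B$ is onto. Concretely, take this $f$ and
$$
A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.
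$$
All hypotheses of \cite[Th.\ 4.3]{JKM} hold. However, $|\CD^\al y_2|\le1$, so $|y_2(T)-y_2(0)|\le T^\al/\Gamma(1+\al)$ for any control. The step that fails there is the uniform Gramian bound \cite[Lemma 4.2(iii)]{JKM}.
\end{example}

\begin{example}
Consider
$$
\CD^\al y_1=u,\qquad \CD^\al y_2=y_1\cos\log(1+y_1^2),\qquad \CD^\al y_3=y_1\sin\log(1+y_1^2),
$$
with $u\in\R$. Assumption (a1) holds. At every point, the Jacobian matrix and the input vector $e_1$ fail the Kalman condition. Nevertheless $V_1=\R e_1$ and $V_2=\R^3$, because the convex hull of the spiral traced for $y_1\ge0$ is the whole plane. The system is thus controllable in every time, both in $\R^3$ and in the orthant $[0,\infty)^3$.
\end{example}

\begin{example}
Let $h:\R\to\R$ be odd, globally Lipschitz and unbounded, and let $\al_1<\al_3$. Consider
$$
\CD^{\al_1}y_1=u,\qquad \CD^{\al_2}y_2=h(y_1),\qquad \CD^{\al_3}y_3=u,\qquad u\in\R .
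$$
We run the test of Remark \ref{rem:test}. With $\eta_*=e_1+e_3$, the first step gives $V^1=\R e_1$.

If $h(s)-cs$ is unbounded for every $c$, then on each subspace containing $e_1$ we have $N_V=\R\eta_*+\R e_2$ and may take $A_V=0$. In this case $\cR(A_V,N_V)=\R^3$.

If $h(s)-cs$ is bounded for some $c$, necessarily nonzero, then on such subspaces $N_V=\R\eta_*$ and we may take $A_Vy=cy_1e_2$. Then
$$
\sum_\gamma\Phi_\gamma\eta_*s^{-\gamma}=(s^{-\al_1},\,cs^{-\al_1-\al_2},\,s^{-\al_3}).
$$
So the system fails to be controllable exactly when $\al_3=\al_1+\al_2$ and $h$ is a bounded perturbation of a linear function. Any unbounded deviation from linearity removes the resonance.
\end{example}

\begin{example}
Without (a2), controllability in one given time is a different property, and it depends on the order. Consider $\CD^\al y_1=y_2$, $\CD^\al y_2=-y_1+u$ with $u\ge0$. Here $V_k=\{0\}$ for all $k$. For $\al=1$ the system is controllable in every time $T>\pi$, since the vectors $(\sin t,\cos t)$, $0<t<T$, positively span the plane. For $\al\le\frac12$ and $y_0=0$ we have $y_1=\I^{2\al}(u-y_1)$. Hence $y_1$ is the convolution of $u$ with the Mittag-Leffler kernel $t^{2\al-1}E_{2\al,2\al}(-t^{2\al})$, which is nonnegative \cite{GKMR}. So $y_1\ge0$, and the system is not controllable in any time.
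\end{example}

We do not have a criterion for different orders without (a2), or for different orders with state constraints.

\section*{Appendix}

We show that the independence of the order in Theorem \ref{thm:one} is lost for quadratic right-hand sides. Consider, with $u_1\in\R$ and $u_2\ge0$,
$$
\CD^\al y_1=u_1,\quad \CD^\al y_2=y_1,\quad \CD^\al y_3=y_2,\quad \CD^\al y_4=y_1y_3+u_2,\quad \CD^\al y_5=y_4 .
$$

\emph{For $\al\le\frac12$ the system is not controllable in any time.} By \cite[Lemma 1]{Alikhanov}, $v\,\CD^\beta v\ge\frac12\CD^\beta(v^2)$ for absolutely continuous $v$ and $0<\beta<1$. For $\beta=1$ equality holds. Taking $v=\I^\beta\phi$ and applying $\I^\beta$, we get $\I^\beta(\phi\,\I^\beta\phi)\ge\frac12(\I^\beta\phi)^2$ for $\phi\in C^1$, and by density for continuous $\phi$. If $y_0=0$, then $y_3=\I^{2\al}y_1$, and so
$$
y_5=\I^{2\al}(y_1y_3+u_2)\ge\tfrac12y_3^2\ge0 .
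$$

\emph{For $\al=1$ the system is controllable in every time.} Let $\bar u$ steer the triple integrator $(y_1,y_2,y_3)$ as required. Take $u_1=\bar u+\mu z'''$, where $z\in C_c^\infty(0,T)$ is nonzero. This does not change the first three coordinates at time $T$. Integration by parts gives
$$
\int_0^Tzz''\,ds=-\int_0^T(z')^2\,ds,\qquad \int_0^T(T-s)zz''\,ds=-\int_0^T(T-s)(z')^2\,ds .
$$
The two remaining terminal conditions therefore prescribe the moments
$$
\Big(\int_0^Tu_2\,ds,\ \int_0^T(T-s)u_2\,ds\Big)=\mu^2\Big(\int_0^T(z')^2\,ds,\ \int_0^T(T-s)(z')^2\,ds\Big)+O(\mu).
$$
For large $\mu$ the right-hand side lies in the open cone $\{(p,q):0<q<Tp\}$. Every point of this cone is attained by taking for $u_2$ a positive multiple of the indicator of a short interval centered at $T-q/p$.

\end{document}
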